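\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Note on Optimal Wasserstein Certificates for\\
Denoising Diffusion Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{mr} bound the Wasserstein distance $W$ between a data distribution and a
diffusion model by a quantity computed from $n$ data points, with no assumption on
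the accuracy of the score. Their bound stays away from zero even for a perfect model.
We determine how small a bound of this kind can be. On a bounded space of dimension
$d>4$, for arbitrary data and an arbitrary backward process, we construct a bound
that exceeds $W$ by $O(n^{-1/d})$. When $W\le n^{-1/d}(\log n)^{-6}$, the excess
drops to the order
\[
n^{-2/d}+W^{1/d}\bigl(n\log(e+Wn^{1+1/d})\bigr)^{-(d-1)/d^2}.
\]
A matching lower bound shows that this rate is optimal throughout that range,
including the logarithm.
\end{abstract}

\section{Introduction}

A trained denoising diffusion probabilistic model (DDPM) \citep{ho} defines a
distribution $\pi$ that can be sampled at will. The data distribution $\mu$ is seen
only through a finite sample. Most convergence theorems control $W=W_1(\mu,\pi)$
through the error of the learned score, which the user does not know. \citet{mr}
proposed a bound that can instead be evaluated on the sample, and that holds with
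high probability for every $\mu$ on a bounded space. We call such a bound a
\emph{certificate}.

A certificate should be small when the model is good. The one of \citet{mr} is never
smaller than half the mean distance between two independent generated samples
(Proposition~\ref{prop:compare}). This note removes that floor, removes their
Lipschitz assumption, and finds the optimal size of a certificate for an accurate
model.

\subsection{Related Works}

Wasserstein bounds for diffusion models in terms of the score error are given by
\citet{debortoli}, \citet{arsenyan} and \citet{koike}, among others. \citet{oko} and
\citet{chakraborty} prove statistical rates for models that minimize a score matching
loss over suitable networks. Neither kind of result can be evaluated on an arbitrary
trained model. \citet{aiyer} study which metrics can be evaluated from samples at all.

Three lines of work in statistics are closer to ours. The first goes through
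\emph{estimation}. The empirical measure is within $O(n^{-1/d})$ of $\mu$ \citep{weed},
and \citet{figueiredo} give data-dependent bounds for learning $\mu$. For estimating the
distance itself, $n^{-1/d}$ is optimal in the worst case up to a logarithm
\citep{nwr,kato}. A certificate that passes through the empirical measure cannot go
below this order on the cube, however good the model is.

The second is \emph{identity testing}. One can distinguish $W=0$ from
$W\gtrsim n^{-2/d}$ when $d>4$, and this is optimal. See \citet{doba} and \citet{deng},
and \citet{lee} for the removal of logarithmic factors. These tests are only guaranteed
to accept a model that is exactly right.

The third is \emph{tolerant testing}, where the model may be slightly wrong.
\citet{cjkl} settle this problem in total variation on a finite set, up to a logarithm,
and \citet{kania} treat Gaussian sequences and smooth densities. On $k$ points,
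tolerating an error $\eps_1$ while detecting a constant one takes about $k\eps_1$
samples, in addition to the usual $\sqrt k$. Applied to cells of size $r$, with
$k\asymp r^{-d}$ and $\eps_1\asymp W/r$, this stops at $r\approx(W/n)^{1/(d+1)}$. We
show that this exponent is not the right one. We know of no earlier sharp rate for
tolerant testing in Wasserstein distance.

\subsection{Our contributions}

Theorem~\ref{thm:main} gives a certificate with the rate displayed in the abstract. It
needs no knowledge of $W$ and no regularity of $\mu$ or of the network, and its
constants depend on the dimension of the instance space but not on the ambient
dimension. Theorem~\ref{thm:lower} gives the matching lower bound. For example, when
$W=n^{-1-1/d}$ the certified values have the following orders.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
\citet{mr} & Empirical measure & Discrete tolerant tests & This note (optimal)\\ \hline
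$1$ & $n^{-1/d}$ & $n^{-2/d+1/(d^2+d)}$, up to logarithms & $n^{-2/d}$\\ \hline
\end{tabular}
\end{center}
The two ends of our rate, $n^{-2/d}$ at $W=0$ and $n^{-1/d}$ for large $W$, correspond
to the known results above. Our contribution is the sharp rate between them.

\section{Preliminaries}

The instance space $\X\subset\mathbb R^D$ is a Borel set of diameter
$\Delta\in(0,\infty)$ for the Euclidean norm. For probability measures on $\X$,
\[
W_1(\mu,\pi)=\min_\Gamma\int\norm{x-y}\,d\Gamma(x,y)=\max_f\int f\,d(\mu-\pi),
\]
where $\Gamma$ ranges over couplings and $f$ over $1$-Lipschitz functions. A set is
\emph{$r$-separated} if its pairwise distances exceed $r$.

\begin{assumption}\label{ass}
There are $A\ge1$ and $d>4$ such that, for all $x\in\X$ and $0<r\le t$, every
$r$-separated subset of $\X$ has at most $(At/r)^d$ points within distance $t$ of $x$.
\end{assumption}

This excludes no instance space: by comparing volumes, it always holds with $A=3$ and
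$d=\max(D,5)$. It allows a smaller $d$ when $\X$ is low-dimensional. The symbols
$\lesssim$, $\asymp$ and $C$ hide constants that depend only on $A$ and $d$.

\subsection{Denoising Diffusion Models}

The backward process draws $x_T$ from the prior $p=\mathcal N(0,I)$, sets
$x_{t-1}=g_\theta^t(x_t)+\sigma_t\epsilon_t$ for $t=T,\dots,2$ with independent standard
Gaussian $\epsilon_t$, and outputs $g_\theta^1(x_1)\in\X$. We write $\pi$ for the law of
the output and $W=W_1(\mu,\pi)$. The maps $g_\theta^t$ need only be measurable. As in
\citet{mr}, the model is fixed before the i.i.d.\ sample $S=\{x_0^1,\dots,x_0^n\}$ is
drawn from $\mu$. Also as in their work, expectations over the backward process are
treated as known, since they can be simulated without data.

Let $q(\cdot|x_0)$ be the final law of the forward process started at $x_0$. Let
$\mathrm{rec}(x_T,x_0)$ be the mean distance from $x_0$ to the output of the backward
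process started at $x_T$. If each $g_\theta^t$ is $K_t$-Lipschitz on $\mathbb R^D$ and
$\beta>0$, Theorem~3.1 of \citet{mr} states that $W\le U_{\rm MR}$ with probability at
least $1-\delta$, where
\begin{align*}
U_{\rm MR}={}&\frac1n\sum_{i=1}^n\E_{x_T\sim q(\cdot|x_0^i)}
\Bigl[\mathrm{rec}(x_T,x_0^i)+\Bigl(\prod_{t=1}^TK_t\Bigr)\E_{y_T\sim p}\norm{x_T-y_T}\Bigr]
+\frac{\beta\Delta^2}{8n}\\
&+\frac1\beta\Bigl[\sum_{i=1}^n\mathrm{KL}\bigl(q(\cdot|x_0^i)\,\|\,p\bigr)+\log\frac1\delta\Bigr]
+\sum_{t=2}^T\Bigl(\prod_{s<t}K_s\Bigr)\sigma_t\,\E_{\epsilon,\epsilon'\sim p}\norm{\epsilon-\epsilon'}.
\end{align*}

\subsection{Additional Definitions}\label{sec:defs}

A \emph{certificate of level $\delta$} is a possibly randomized function $U$ of the
sample and the model such that $\Prob(W\le U)\ge1-\delta$ for every $\mu$ on $\X$. We
combine two of them. The first uses the empirical measure $\mu_n$ of $S$:
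\[
U_1=W_1(\mu_n,\pi)+\Delta\sqrt{\log(1/\delta)/(2n)}.
\]
We define the second, $U_2$, for $\Delta=1$. The general case follows by rescaling.

\paragraph{Labels.}
Put $B=3A^2$, $r_j=2^{-j}$ and $k_j=(B/r_j)^d$. For $j\ge0$, let $\mathcal C_j$ be a
maximal $r_j$-separated subset of $\X$, so that $\mathcal C_0$ is a single point. Set
\[
\varphi_{j,c}(x)=\frac{(2r_j-\norm{x-c})_+}{\sum_{c'\in\mathcal C_j}(2r_j-\norm{x-c'})_+},
\qquad c\in\mathcal C_j,\ x\in\X.
\]
A \emph{label} of scale $j\ge1$ is a pair $i=(c,c')\in\mathcal C_j\times\mathcal C_{j-1}$
with $\norm{c-c'}\le6r_j$. Let $I_j$ be the set of these labels, and write $c_i=c$ and
$\varphi_i=\varphi_{j,c}\,\varphi_{j-1,c'}$. The product vanishes for all other pairs, so
$\sum_{i\in I_j}\varphi_i=1$. Define
\[
p_i=\int\varphi_i\,d\mu,\qquad q_i=\int\varphi_i\,d\pi,\qquad
\rho_j=\sum_{i\in I_j}|p_i-q_i|.
\]
Two applications of Assumption~\ref{ass} give
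\begin{equation}\label{eq:count}
\#\{i\in I_j:\norm{c_i-y}\le t\}\le(Bt/r_j)^d\qquad(y\in\X,\ t\ge r_j),
\end{equation}
and in particular $|I_j|\le k_j$. The denominator of $\varphi_{j,c}$ is at least $r_j$ and
is $2(2A)^d$-Lipschitz on $\X$. Hence $\varphi_i$ is $C/r_j$-Lipschitz.

\paragraph{Counts.}
Let $m=n/2$, and let $J$ be the largest $j\geq 1$ with $k_j\le m^2$, or $J=0$ if there is
none. For $1\le j\le J$ put
\[
t_j=\frac{m^2}{k_j},\qquad \gamma=\frac14-\frac1d,\qquad
\Lambda_j=1+\frac\gamma6\log t_j,\qquad \xi_j=\log\frac4\delta+J-j.
\]
We omit the index $j$ when the scale is fixed. Draw $N^*\sim\Poi(m)$. If $N^*>n$, set
$U_2=1$. Otherwise use the first $N^*$ data points as follows. At each scale, split label
$i$ into $\nu_i=\lfloor kq_i\rfloor+1$ \emph{cells}, as in \citet{dk}. There are at most
$2k$ cells. Send each data point $x$ to label $i$ with probability $\varphi_i(x)$, and
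then to a uniformly chosen cell of that label. Let $N_e$ be the number of points in cell
$e$.

For the analysis we extend $S$ to an infinite i.i.d.\ sequence, so that the counts are
always defined. At each scale they are then independent Poisson variables. For a cell $e$
of label $i$, the mean of $N_e$ and the mean predicted by the model are
\[
\lambda_e=mp_i/\nu_i,\qquad a_e=mq_i/\nu_i\le m/k.
\]

\paragraph{Dense scales ($k\le m$).}
With $b_e=\lfloor a_e\rfloor+1$ and $H_e(\lambda)=\E(\Poi(\lambda)-b_e)_+$, set
\[
G_e(N)=(N-b_e)_+-H_e(a_e)-H_e'(a_e)(N-a_e),\qquad
\omega_e=r,\qquad s=r\sqrt{k/m},\qquad \tau=\frac{3\xi r}{\sqrt m}.
\]

\paragraph{Sparse scales ($k>m$).}
Let $L=\min(k/m,\Lambda)\ge1$ and $R=B(mL)^{-1/d}$. Then $a_e\le1/L$ and $R\ge r$. Define
the potential of the model at label $i$ by
\[
P_i=\int_{\norm{y-c_i}\le R}\frac{d\pi(y)}{\max(\norm{y-c_i},r)}.
\]
Let $\kappa(l)=\frac1{(l+1)(l+2)}+\frac{(-1)^l(4L)^{l+1}\,l!}{2\,(2l+2)!}$ for $l\ge0$, and
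$\kappa(l)=0$ for $l<0$. For a cell $e$ of label $i$, set
\begin{gather*}
G_e(N)=N(N-1)\kappa(N-2)-2a_eN\kappa(N-1)+a_e^2\kappa(N),\\
\frac1{\omega_e}=\frac1R+\frac{mLP_i}{\nu_i},\qquad
s=\frac{r^2}{mL}\sum_e\frac1{\omega_e},\qquad
\tau=\frac{13\exp(6L)\,\xi R}{\sqrt k}.
\end{gather*}

\paragraph{The certificate.}
At each scale let $Z_j=\frac1m\sum_e\omega_eG_e(N_e)$ and $\hat Z_j=2(Z_j+\tau_j)_+$. Then
\begin{equation}\label{eq:U2}
U_2=\min_{0\le J'\le J}\Bigl\{4r_{J'}+6\sum_{j=1}^{J'}
\Bigl(64\hat Z_j+12\sqrt{s_j\hat Z_j}\Bigr)\Bigr\}.
\end{equation}

\subsection{Our Approach}

We bound $W$ by a weighted sum of the discrepancies $\rho_j$. This step is standard
\citep{doba,weed}, and our uneven allocation of $\delta$ across scales resembles that of
\citet{lee}. At dense scales we use a centered plug-in statistic, in the spirit of the
test of Ingster analyzed by \citet{kania}. At sparse scales most cells are empty, and
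$\rho_j$ is visible only through collisions. The alternating part of $\kappa$ amplifies
the collision signal by the logarithmic factor $L$. It plays the role of the polynomial
approximations of \citet{vv} and \citet{jhw}.

The main new ingredient is the weight $\omega_e$. To create many collisions, $\mu$ must
gather mass into a few cells. Unless $\pi$ is concentrated nearby, that mass has to
travel much farther than the width of a cell. The potential $P_i$ measures this
concentration, and it is small on average for every $\pi$ (Lemma~\ref{lem:transport}).
A reduction to total variation discards this geometric information.

\section{Main Result}

\subsection{Theorem Statement}

Put $w_n=n^{-1/d}(\log n)^{-6}$. For $w\ge0$, let $\ell=\log(e+wn^{1+1/d})$ and
\[
\eps_n(w)=\begin{cases}
n^{-2/d}+w^{1/d}(n\ell)^{-(d-1)/d^2}&\text{if }w\le w_n,\\
n^{-1/d}&\text{if }w>w_n.
\end{cases}
\]

\begin{theorem}\label{thm:main}
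Let $n\ge3$ and $\delta\in(0,1/4]$. For every backward process, $U_1$ and $U_2$ are
certificates of level $\delta$. Moreover, for every $\mu$ on $\X$ and every
$w\ge W/\Delta$, with probability at least $1-3\delta$,
\begin{equation}\label{eq:main}
W_1(\mu,\pi)\ \le\ \min(U_1,U_2)\ \le\
W_1(\mu,\pi)+C\Delta\Bigl(\eps_n(w)+n^{-2/d}\log\frac1\delta\Bigr),
\end{equation}
where $C$ depends only on $A$ and $d$.
\end{theorem}

The comparison with the earlier bound holds for every sample.

\begin{proposition}\label{prop:compare}
Whenever $U_{\rm MR}$ is defined, for all $S$, $\beta$ and $\delta$,
\[
U_{\rm MR}\ \ge\ \max\Bigl\{U_1,\ \tfrac12\E_{y,y'\sim\pi}\norm{y-y'}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Running two backward chains with the same noise shows that $\mathrm{rec}(\cdot,x_0)$ is
$\prod_tK_t$-Lipschitz. Also
$\E_{y_T\sim p}\mathrm{rec}(y_T,x_0)=\E_{y\sim\pi}\norm{x_0-y}$. So the first sum in
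$U_{\rm MR}$ is at least $\frac1n\sum_i\E_{y\sim\pi}\norm{x_0^i-y}$. This is at least
$W_1(\mu_n,\pi)$, and at least $\frac12\E\norm{y-y'}$ by the triangle inequality. Finally,
$\beta\Delta^2/(8n)+\log(1/\delta)/\beta\ge\Delta\sqrt{\log(1/\delta)/(2n)}$, and the
remaining terms are nonnegative.
\end{proof}

\begin{remark}
Some comments on Theorem~\ref{thm:main} are in order.
\begin{itemize}
\item The bound converges to $W$ itself as $n\to\infty$. The rate does not involve $T$,
the noise schedule or any Lipschitz constant. Only the law $\pi$ is used, so the theorem
also covers other generative models.
\item The number $w$ appears only in the analysis. The certificate adapts to it.
\item The rate $n^{-2/d}$ of identity testing persists for all models with
$W\lesssim\Delta n^{-1-1/d}$.
\item The constants in $U_2$ are large, and its advantage over $U_1$ is asymptotic. By
Proposition~\ref{prop:compare}, $U_1$ is at least as good as $U_{\rm MR}$ at the same
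level for every $n$ and $D$.
\end{itemize}
\end{remark}

\subsection{Proof of the main theorem}

We take $\Delta=1$. The first lemma is a smooth version of the usual multiscale bound.

\begin{lemma}\label{lem:multi}
For any $\mu,\pi$ on $\X$ and any $J'\ge0$, we have
$W\le4r_{J'}+6\sum_{j=1}^{J'}r_j\rho_j$.
\end{lemma}

\begin{proof}
For a $1$-Lipschitz $f$, put $f_j=\sum_{c\in\mathcal C_j}f(c)\varphi_{j,c}$. Then $f_0$ is
constant and $|f-f_{J'}|\le2r_{J'}$. Moreover
$f_j-f_{j-1}=\sum_{i=(c,c')\in I_j}(f(c)-f(c'))\varphi_i$, with coefficients bounded by
$6r_j$. Integrate the telescoping sum against $\mu-\pi$.
\end{proof}

The next lemma goes in the opposite direction, and is the source of the improved exponent.

\begin{lemma}\label{lem:transport}
At every scale, $r\rho\lesssim W$. At a sparse scale, with the convention $x/0=\infty$,
\[
\sum_{i}\min\Bigl\{R|p_i-q_i|,\ \frac{(p_i-q_i)^2}{P_i}\Bigr\}\lesssim W
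\qquad\text{and}\qquad \sum_iP_i\lesssim\frac{R^{d-1}}{r^d}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be an optimal coupling of $x\sim\mu$ and $y\sim\pi$. Let $E_i$ be the set of
pairs for which $x$ or $y$ is within $2r$ of $c_i$, and put
$W^{(i)}=\int_{E_i}\norm{x-y}\,d\Gamma$. By \eqref{eq:count}, $\sum_iW^{(i)}\lesssim W$.
The function $f_i(x,y)=|\varphi_i(x)-\varphi_i(y)|\in[0,1]$ satisfies
\begin{equation}\label{eq:point}
f_i(x,y)\lesssim\frac{\norm{x-y}}{\max(\norm{y-c_i},r)}\,\mathbf 1_{E_i}(x,y).
\end{equation}
If $\norm{y-c_i}\le4r$, this is the Lipschitz bound. Otherwise $\varphi_i(y)=0$, and
$\varphi_i(x)\ne0$ forces $\norm{x-y}\ge\norm{y-c_i}/2$. Integrating \eqref{eq:point} gives
$r|p_i-q_i|\lesssim W^{(i)}$, which proves the first claim.

For the second, split $\int f_i\,d\Gamma$ according to whether $\norm{y-c_i}>R$. Where this
holds, use \eqref{eq:point}. Elsewhere use $f_i\le\sqrt{f_i}$, then \eqref{eq:point} and the
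Cauchy--Schwarz inequality. We obtain
\[
|p_i-q_i|\lesssim W^{(i)}/R+\sqrt{W^{(i)}P_i}.
\]
If the first term is at least the second, then $R|p_i-q_i|\lesssim W^{(i)}$. If not, then
$(p_i-q_i)^2/P_i\lesssim W^{(i)}$. Now sum over $i$.

For the third, fix $y$ and group the labels with $\norm{y-c_i}\le R$ into dyadic shells. By
\eqref{eq:count}, the sum of $1/\max(\norm{y-c_i},r)$ over these labels is at most
$C\sum_{l\ge0:\,2^lr\le2R}2^{ld}/(2^lr)\lesssim R^{d-1}/r^d$. Integrate with respect to $\pi$.
\end{proof}

We also need the behavior of a single cell, and a deviation bound. Write
$\psi_e=\E G_e(N_e)$, $y_e=(a_e-\lambda_e)_+$ and $z_j=\E Z_j$.

\begin{lemma}\label{lem:cell}
At a dense scale,
\[
\frac{y_e^2}{16(\sqrt{m/k}+2y_e)}\le\psi_e\le|\lambda_e-a_e|.
\]
At a sparse scale,
\[
\tfrac14Ly_e^2\le\psi_e\le2\min\{|\lambda_e-a_e|,\ L(\lambda_e-a_e)^2\}.
\]
In both cases, $\Prob(|Z-z|>z/2+\tau)\le2\exp(-\xi)$.
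\end{lemma}

The proof is a computation with Poisson variables, given in Appendix~\ref{app:cell}. The
last two lemmas combine as follows.

\begin{lemma}\label{lem:scale}
At every scale, $0\le z\lesssim W$ and $r\rho\le64z+12\sqrt{sz}$. At a sparse scale,
\begin{equation}\label{eq:s}
s\lesssim\frac{r^2k}{mLR}=r^{2-d}R^{d-1}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\sum_e|\lambda_e-a_e|=m\rho$ and $\sum_ey_e=m\rho/2$. At a dense scale,
$z\le r\rho\lesssim W$. The Cauchy--Schwarz inequality over at most $2k$ cells gives
\[
z\ge\frac rm\cdot\frac{(m\rho/2)^2}{16(2\sqrt{km}+m\rho)}=\frac{(r\rho)^2}{64(2s+r\rho)},
\]
so $r\rho\le64z+\sqrt{128sz}$.

At a sparse scale, $\omega_e\le\min\{R,\nu_i/(mLP_i)\}$ for the $\nu_i$ cells of label $i$.
By Lemma~\ref{lem:cell}, these cells contribute to $z$ at most
\[
2\omega_e\min\Bigl\{|p_i-q_i|,\frac{mL(p_i-q_i)^2}{\nu_i}\Bigr\}
\le2\min\Bigl\{R|p_i-q_i|,\frac{(p_i-q_i)^2}{P_i}\Bigr\}.
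\]
Thus $z\lesssim W$ by Lemma~\ref{lem:transport}. In the other direction,
\[
z\ge\frac L{4m}\sum_e\omega_ey_e^2\ge\frac L{4m}\cdot\frac{(m\rho/2)^2}{\sum_e1/\omega_e}
=\frac{(r\rho)^2}{16s}.
\]
Finally, $\sum_e1/\omega_e\le2k/R+mL\sum_iP_i\lesssim k/R$ by Lemma~\ref{lem:transport},
because $mL=(B/R)^d$ and $k=(B/r)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Validity.} Let $f$ be $1$-Lipschitz with $W=\int f\,d(\mu-\pi)$. Then
$W\le W_1(\mu_n,\pi)+\int f\,d(\mu-\mu_n)$, and $f$ takes values in an interval of length
$1$. Hoeffding's inequality shows that $U_1$ has level $\delta$.

Let $\mathcal E$ be the event that $|Z_j-z_j|\le z_j/2+\tau_j$ for all $1\le j\le J$. It
fails with probability at most $\sum_j2\exp(-\xi_j)\le\delta$. On $\mathcal E$,
\begin{equation}\label{eq:sandwich}
z_j\le\hat Z_j\le3z_j+4\tau_j.
\end{equation}
By Lemmas~\ref{lem:multi} and~\ref{lem:scale}, every term of the minimum in \eqref{eq:U2}
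is then at least $W$. The default value $1$ is also at least $W$. So $U_2$ has level
$\delta$.

\emph{The case $w>w_n$.} Apply Lemma~\ref{lem:multi} to the pair $(\mu,\mu_n)$, with
$r_{J'}\asymp n^{-1/d}$. For this pair $\E\rho_j\le\sum_i\sqrt{p_i/n}\le\sqrt{k_j/n}$, so
$\E W_1(\mu,\mu_n)\lesssim n^{-1/d}$. By McDiarmid's inequality and the triangle inequality,
$U_1\le W+Cn^{-1/d}+2\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.
Since $d>4$, this gives \eqref{eq:main}.

\emph{The case $w\le w_n$.} We always have $U_2\le4$. Enlarging $C$, we may therefore assume
that $n$ exceeds a constant depending on $A,d$, and that $\delta\ge\exp(-n/6)$. The Chernoff
bound then gives $\Prob(N^*>n)\le\delta$. On $\mathcal E\cap\{N^*\le n\}$,
\eqref{eq:sandwich} and $z_j\lesssim w$ give, for each $J'\le J$,
\begin{equation}\label{eq:sum}
U_2\lesssim r_{J'}+Jw+\sum_{j\le J'}\sqrt{ws_j}
+\sum_{j\le J}\bigl(\tau_j+\sqrt{s_j\tau_j}\bigr).
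\end{equation}

Consider the last sum. We have $J\lesssim\log n$, $r_j=Bm^{-2/d}t_j^{1/d}$ and
$t_j\ge2^{d(J-j)}$. At sparse scales, $\exp(6L)\lesssim t_j^\gamma\le m^\gamma$ and
$R\le Bm^{-1/d}$. The definitions and \eqref{eq:s} therefore give, at both kinds of scale,
\[
\tau_j\lesssim\xi_jm^{-2/d-\gamma},\qquad
s_j\tau_j\lesssim\xi_jr_j^2t_j^{\gamma-1/2}\asymp\xi_jm^{-4/d}t_j^{-\gamma}.
\]
As $\xi_j\lesssim(1+J-j)\log(1/\delta)$, the last sum in \eqref{eq:sum} is at most
$Cn^{-2/d}\log(1/\delta)$.

Now consider $\sum_j\sqrt{ws_j}$. Over the dense scales, $s_j$ increases geometrically and is
at most $Bm^{-1/d}$. Over the sparse scales with $L=k_j/m$, we have $R=r_j$, so
$s_j\lesssim r_j\le Bm^{-1/d}$. At the other scales $j\le J'$, we have
$L=\Lambda_j\ge\Lambda_{J'}$. Summing three geometric series,
\begin{equation}\label{eq:signal}
\sum_{j\le J'}\sqrt{ws_j}\lesssim\sqrt{wn^{-1/d}}
+\sqrt{w\,r_{J'}^{2-d}(n\Lambda_{J'})^{-(d-1)/d}}.
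\end{equation}

Put $h=\eps_n(w)$, and let $J'$ be the largest $j\le J$ with $r_j\ge h$. For large $n$ we have
$J'\ge1$. Since $r_J\asymp n^{-2/d}\le h$, we have $r_{J'}\asymp h$. With $u=wn^{1+1/d}$, we
get $t_{J'}\gtrsim n^2h^d\ge u/\log(e+u)$. Together with $t_{J'}\ge1$, this yields
$\Lambda_{J'}\gtrsim\ell$. Because $w(n\ell)^{-(d-1)/d}\le h^d$, the last term of
\eqref{eq:signal} is at most $Ch$.

It remains to bound $Jw+\sqrt{wn^{-1/d}}$ when $w>0$. Put $v=wn^{1/d}\le(\log n)^{-6}$. Then
$J,\ell\lesssim\log n\le v^{-1/2}$, so
\begin{equation}\label{eq:small}
Jw+\sqrt{wn^{-1/d}}\lesssim n^{-1/d}v^{1/2}\le n^{-1/d}v^{3/(2d)}
\lesssim n^{-1/d}(v/\ell)^{1/d}\le h.
\end{equation}
Hence $U_2\lesssim h+n^{-2/d}\log(1/\delta)$. In each case we have excluded at most three
events, each of probability at most $\delta$.
\end{proof}

\subsection{Special case of the cube: a matching lower bound}

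Let $\X=[0,1]^d$ for an integer $d\ge5$. Take $\sigma_t\in(0,1)$ and
$g_\theta^t(x)=\sqrt{1-\sigma_t^2}\,x$ for $t\ge2$, and let $g_\theta^1$ apply the standard
normal distribution function to each coordinate. All the Lipschitz constants of this DDPM
are less than $1$, and $\pi$ is uniform on $\X$. Even for this model, the rate of
Theorem~\ref{thm:main} cannot be improved.

\begin{theorem}\label{thm:lower}
There are $c>0$ and $n_0$, depending only on $d$, with the following property. Let
$n\ge n_0$ and $0\le w\le w_n$, and let $U$ be any certificate of level $1/4$ for this model.
Then there is a distribution $\mu$ with $W_1(\mu,\pi)\le w$ under which
\[
\Prob\bigl(U\ge W_1(\mu,\pi)+c\,\eps_n(w)\bigr)\ge2/5.
\]
\end{theorem}

The proof is in Appendices~\ref{app:block} and~\ref{app:lower}. It constructs two priors on
$\mu$ whose samples are nearly indistinguishable. One is concentrated within $w$ of $\pi$,
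and the other at distance at least of order $\eps_n(w)$. As in \citet{lns} and \citet{cjkl},
the priors come from a duality argument. The new difficulty is that the first prior must
conserve mass locally, or its transport cost would be too large.

\begin{remark}
The two theorems also give the critical radius of tolerant testing on the cube. For
$w\le w_n$ and large $n$, thresholding $\min(U_1,U_2)$ with $\delta=1/9$ distinguishes
$W\le w$ from $W\ge C\eps_n(w)$, with both error probabilities at most $1/3$. The priors of
Appendix~\ref{app:lower} show that no test does so when $C$ is replaced by a small constant.
\end{remark}

\section{Conclusion}

A sample of size $n$ can certify a Wasserstein error far below the error $n^{-1/d}$ of the
sample itself, with no assumption on the score or the network. For $W$ up to
$n^{-1/d}(\log n)^{-6}$ we have found the optimal rate up to constants. For larger $w$,
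Theorem~\ref{thm:lower} applied at $w_n$ shows that the worst-case excess $n^{-1/d}$ over
$\{W\le w\}$ is within a factor $O((\log n)^{7/d})$ of optimal. We do not close this last
gap, which is related to the logarithmic gap for estimating $W_1$ \citep{nwr,kato}. We also
make no claim of optimality in dimensions at most $4$.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:cell}}\label{app:cell}

We drop the index of the cell, and write $N\sim\Poi(\lambda)$.

\paragraph{Dense scales.}
We have $\psi=H(\lambda)-H(a)-H'(a)(\lambda-a)$, where
$H'(t)=\Prob(\Poi(t)\ge b)\in[0,1]$ and $H''(t)=\Prob(\Poi(t)=\lfloor a\rfloor)$. Hence
$0\le\psi\le|\lambda-a|$.

Let $\sigma=\sqrt{\max(a,1)}\le\sqrt{m/k}$. We claim that $H''(t)\ge1/(8\sigma)$ for all
$t\ge0$ in $[a-\sigma/2,a]$. If $a<1$, then $H''(t)=e^{-t}\ge e^{-1}$. If $a\ge1$, put
$l=\lfloor a\rfloor$. The inequalities $l!\le e\sqrt l\,(l/e)^l$ and $\log x\ge1-1/x$ give
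\[
H''(t)\ge\frac1{e\sqrt l}\exp\Bigl(-\frac{(t-l)^2}t\Bigr).
\]
Here $(t-l)^2\le t$. Indeed, either $0\le t-l\le1\le t$, or $0<l-t\le\sqrt a/2$ and
$t\ge a/2$. The claim follows since $e^2<8$. For $\lambda<a$, Taylor's formula now gives
\[
\psi=\int_0^yH''(a-t)(y-t)\,dt\ge\frac{y\min(y,\sigma/2)}{16\sigma}
\ge\frac{y^2}{16(\sigma+2y)}.
\]

The function $G$ is $1$-Lipschitz. For an independent copy $N'$ of $N$ and $|t|\le1$,
Jensen's inequality and symmetry give
\[
\E e^{t(G(N)-\psi)}\le\E\cosh\bigl(t(G(N)-G(N'))\bigr)\le\E\cosh\bigl(t(N-N')\bigr)
=e^{2\lambda(\cosh t-1)}\le e^{2\lambda t^2}.
\]
The means $\lambda$ sum to $m$ over the cells. The Chernoff bound with $t=m^{-1/2}$ yields
$\Prob(|Z-z|>3\xi r/\sqrt m)\le2e^{2-3\xi}\le2e^{-\xi}$, since $\xi\ge1$.

\paragraph{Sparse scales.}
The identity $\E[Nf(N-1)]=\lambda\E f(N)$ gives $\psi=(\lambda-a)^2F(\lambda)$, where
$F(\lambda)=\E\kappa(N)$. By the power series of $\sin^2$,
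\[
F(\lambda)=F_0(\lambda)+e^{-\lambda}\frac{\sin^2\sqrt{L\lambda}}\lambda,\qquad
F_0(\lambda)=\E\frac1{(N+1)(N+2)}=\frac{\Prob(N\ge2)}{\lambda^2},
\]
extended by continuity at $0$. Since $F_0\le\min(1/2,\lambda^{-2})$, we have
$0\le F\le2\min(L,1/\lambda)$. As $a\le1/L$, it follows that
$|\lambda-a|F\le\max(\lambda,a)F\le2$. This proves both upper bounds on $\psi$. For
$\lambda\le a\le1/L$ we have $F\ge e^{-1}L\sin^21\ge L/4$, which proves the lower bound.

The inequality $\binom{2l+2}{l+1}\ge4^{l+1}/(2l+2)$ bounds the absolute value of the second
term of $\kappa(l)$ by $L^{l+1}/(l+1)!$. Therefore
\[
(l+1)(l+2)|\kappa(l)|\le1+L\sum_{l'\ge0}\frac{(l'+2)L^{l'}}{l'!}
=1+L(L+2)e^L\le e^{3L}=:M.
\]
It follows that $|G(N)|\le M(\mathbf 1_{N\ge2}+2a)\le3M$. Also
$\Prob(N\ge2)=\lambda^2F_0\le2(\lambda-a)^2F_0+2a^2F_0\le2\psi+a^2$. Hence
$\E G(N)^2\le M^2(4\psi+10a^2)$.

All weights are at most $R$, and the values $a^2$ sum to at most $m^2/k$. So $m(Z-z)$ is a sum
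of independent centered variables bounded by $6MR$, with total variance at most
$V=M^2(4Rmz+10R^2m^2/k)$. By Bernstein's inequality, with probability at least $1-2e^{-\xi}$,
\[
m|Z-z|\le\sqrt{2V\xi}+4MR\xi
\le\frac{mz}2+4M^2R\xi+\frac{5MR\xi m}{\sqrt k}+4MR\xi\le\frac{mz}2+m\tau.
\]
The last step uses $k\le m^2$. \qed

\subsection{Two priors on a block}\label{app:block}

From here on, constants depend only on $d$, and the notation of Section~\ref{sec:defs} for
scales and cells is no longer in use. Let $Q\subset\mathbb R^d$ be a cube of volume $L\ge2$,
divided dyadically into $L/a$ equal subcubes of volume $a\le L^{-6}$, called \emph{sites}.
Let $\Theta$ be the simplex of nonnegative vectors $z$, indexed by the sites, with
$\sum_xz_x=L$. Put $z^\circ=(a,\dots,a)$.

Let $\mathrm{cost}(z)$ be the optimal cost of transporting Lebesgue measure on $Q$ to the
measure that spreads mass $z_x$ uniformly over each site $x$. The function
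$\chi(z)=\mathrm{cost}(z)+L^{-1-1/d}$ is continuous and positive on $\Theta$. Write
$\mathsf P_z=\bigotimes_x\Poi(z_x)$, and $\mathsf P_\nu=\int\mathsf P_z\,d\nu(z)$ for a finite
signed measure $\nu$ on $\Theta$.

Group the sites into pairs, each pair having a common dyadic parent. Let $\Pi_*$ be the law
under which each pair independently receives the masses $(2a,0)$ or $(0,2a)$ with equal
probability.

\begin{lemma}\label{lem:analytic}
Let $G$ be a function of the counts with $\norm G_\infty\le e^L$, and let
$\psi(z)=\E_{\mathsf P_z}G$. If $|\psi|\le\chi$ on $\Theta$, then
\[
\Bigl|\int\psi\,d\Pi_*-\psi(z^\circ)\Bigr|\le\eta:=C_1aL^{2-1/d},
\]
where $C_1$ depends only on $d$.
\end{lemma}

\begin{proof}
The series $\psi(z)=\sum_NG(N)\prod_xe^{-z_x}z_x^{N_x}/N_x!$ defines an entire function, and
\begin{equation}\label{eq:growth}
|\psi(z)|\le e^{L+2b(z)^2},\qquad
b(z)^2:=\tfrac12\sum_x(|z_x|-\operatorname{Re}z_x)=\sum_x(\operatorname{Im}\sqrt{z_x})^2.
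\end{equation}
Fix a pair of sites. Let $Q=Q_0\supset\dots\supset Q_I$ be the dyadic cubes that contain it and
whose volume $u_i=2^{-di}L$ is at least $1/L$. Since $a<1/L$, we have $1/L\le u_I<2^d/L$. Let
$\mathcal H_i$ be the set of complex vectors with sum $L$ that agree with $z^\circ$ outside
$Q_i$. On $\Theta\cap\mathcal H_i$ the transport can be done inside $Q_i$, so there
\[
|\psi|\le M_i:=(\sqrt d+1)u_i^{1+1/d}.
\]

\emph{Step 1: interpolation.} Suppose that $|\psi|\le M_ie^{E}$ on
$\mathcal H_i\cap\{b=\bar b\}$, where $E\ge0$ and $\bar b>0$. We claim that
\begin{equation}\label{eq:three}
|\psi(z)|\le M_i\exp\Bigl(E\,\frac{b(z)}{\bar b}\sqrt{1+\bar b^2/u_i}\Bigr)
\qquad\text{on }\mathcal H_i\cap\{b\le\bar b\}.
\end{equation}
We use complexified great circles, a device from pluripotential theory \citep{baran}. If
$b(z)=0$, then $z\in\Theta$ and the claim is clear. Otherwise write
$z_x=(\alpha_x+\mathrm i\beta_x)^2$ on $Q_i$, with real vectors $\alpha,\beta$. These
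coordinates sum to $u_i$, so $\alpha\perp\beta$ and $\norm\alpha^2-\norm\beta^2=u_i$. Thus
$\norm\alpha=\sqrt{u_i}\cosh t$ and $\norm\beta=b(z)=\sqrt{u_i}\sinh t$ for some $t>0$. Define
a curve in $\mathcal H_i$ by
\[
z_x(\zeta)=u_i\Bigl(\frac{\alpha_x}{\norm\alpha}\cos\zeta
+\frac{\beta_x}{\norm\beta}\sin\zeta\Bigr)^2\quad\text{for sites $x$ in }Q_i,
\qquad\zeta\in\mathbb C.
\]
It lies in $\Theta$ for real $\zeta$. It satisfies $z(\mathrm it)=z$ and
$b(z(\zeta))=\sqrt{u_i}\,|\sinh\operatorname{Im}\zeta|$. Define $\bar t$ by
$\sqrt{u_i}\sinh\bar t=\bar b$. The function $\psi(z(\zeta))$ is entire and periodic, hence
bounded on the strip $0\le\operatorname{Im}\zeta\le\bar t$. Hadamard's three-lines theorem
gives $|\psi(z)|\le M_ie^{Et/\bar t}$. Now \eqref{eq:three} follows from $t\le b(z)/\sqrt{u_i}$
and $\bar t\ge\tanh\bar t=\bar b/\sqrt{u_i+\bar b^2}$.

\emph{Step 2: induction over the cubes.} Put $b_0=\sqrt L$ and $b_i=(u_i/L)^{1/4}$ for
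$1\le i\le I$. These numbers decrease and are at least $L^{-1/2}$. We claim that
$|\psi|\le M_ie^{S_ib}$ on $\mathcal H_i\cap\{b\le b_i\}$, where
\[
S_0=3\sqrt{2L},\qquad S_i=\Bigl(S_{i-1}+\frac{d+1}{b_i}\Bigr)\sqrt{1+b_i^2/u_i}.
\]
For $i=0$, use \eqref{eq:growth}, $M_0\ge1$, and Step~1 with $E=3L$. For $i\ge1$, we have
$\mathcal H_i\subset\mathcal H_{i-1}$ and $M_{i-1}=2^{d+1}M_i$, so Step~1 applies with
$E=S_{i-1}b_i+d+1$.

For $i\ge1$ we have $b_i^2/u_i=(u_iL)^{-1/2}$ and $1/b_i=\sqrt L\,(u_iL)^{-1/4}$. The numbers
$u_iL\ge1$ form a geometric sequence. Hence $\sum_ib_i^2/u_i\lesssim1$ and
$\sum_i1/b_i\lesssim\sqrt L$, which gives $S_i\lesssim\sqrt L$ for all $i$. In particular,
\begin{equation}\label{eq:local}
|\psi|\lesssim L^{1+1/d}\ \text{ on }\mathcal H_0\cap\{b^2\le1/L\},\qquad
|\psi|\lesssim L^{-1-1/d}\ \text{ on }\mathcal H_I\cap\{b^2\le1/L\}.
\end{equation}

\emph{Step 3: summing over the pairs.} Order the pairs. For a pair $P$, let $e_P$ have entries
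$1,-1$ on $P$ and $0$ elsewhere. Put $T_P\psi(z)=\frac12(\psi(z+ae_P)+\psi(z-ae_P))$ and
$D_P=T_P-1$. These operators commute, and $\int\psi\,d\Pi_*=(\prod_PT_P)\psi(z^\circ)$.
Telescoping twice,
\[
\prod_PT_P-1=\sum_PD_P+\sum_{P'<P}D_PD_{P'}\prod_{P''<P'}T_{P''}.
\]
Suppose that $f$ is analytic and bounded by $M$ on $|\zeta|\le1/(4L)$. Then
$\frac12(f(\zeta)+f(-\zeta))-f(0)$ has a double zero at $0$. By Schwarz's lemma, its modulus at
$\zeta=a$ is at most $2M(4aL)^2$.

For $z\in\Theta$ and $|\zeta|,|\zeta'|\le1/(4L)$, the point $z+\zeta e_P+\zeta'e_{P'}$ lies in
$\mathcal H_0$ and has $b^2\le2|\zeta|+2|\zeta'|\le1/L$. Also, $z^\circ+\zeta e_P$ lies in the
space $\mathcal H_I$ associated with $P$. So \eqref{eq:local} gives
\[
|D_P\psi(z^\circ)|\lesssim(aL)^2L^{-1-1/d},\qquad
\sup_{z\in\Theta}|D_PD_{P'}\psi(z)|\lesssim(aL)^4L^{1+1/d}.
\]
Started from $z^\circ$, the operators $T_{P''}$ average over points of $\Theta$. There are fewer
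than $L/a$ pairs. The total is therefore at most $C(aL^{2-1/d}+a^2L^{7+1/d})$, and the first
term dominates because $a\le L^{-6}$.
\end{proof}

\begin{lemma}\label{lem:priors}
There is $L_0\ge2$, depending only on $d$, such that for $L\ge L_0$ there are probability
measures $\Pi_0,\Pi_1$ on $\Theta$ with
\[
\int\mathrm{cost}\,d\Pi_0\le\eta,\qquad \Pi_1\ge\tfrac12\Pi_*,\qquad
\mathrm{TV}(\mathsf P_{\Pi_0},\mathsf P_{\Pi_1})\le\eta e^{-L}.
\]
\end{lemma}

\begin{proof}
Let $c_0$ be the space of real functions of the counts that vanish at infinity. Embed it in
$c_0\times C(\Theta)$, equipped with the maximum norm, by $G\mapsto(e^{-L}G,\psi/\chi)$. By
Lemma~\ref{lem:analytic}, the functional $G\mapsto\int\psi\,d\Pi_*-\psi(z^\circ)$ has norm at
most $\eta$ on the image. The Hahn--Banach and Riesz representation theorems give a summable
function $f$ of the counts and a signed measure $\nu=\nu_+-\nu_-$ on $\Theta$ such that
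\[
\mathsf P_{\Pi_*}-\mathsf P_{z^\circ}=f+\mathsf P_\nu,\qquad
\norm f_1\le\eta e^{-L},\qquad\int\chi\,d|\nu|\le\eta.
\]
Comparing total masses gives $|\nu(\Theta)|\le\norm f_1$. Also
$|\nu|(\Theta)\le\eta L^{1+1/d}\le C_1L^{-3}\le1$ if $L_0$ is large. Define
\[
\Pi_0=\tfrac12\nu_++\bigl(1-\tfrac12\nu_+(\Theta)\bigr)\delta_{z^\circ},\qquad
\Pi_1=\tfrac12\Pi_*+\tfrac12\nu_-+\tfrac12\bigl(1-\nu_-(\Theta)\bigr)\delta_{z^\circ}.
\]
Then $\mathsf P_{\Pi_1}-\mathsf P_{\Pi_0}=\frac12(f+\nu(\Theta)\mathsf P_{z^\circ})$. Since
$\mathrm{cost}(z^\circ)=0$, all three claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Call $h>0$ \emph{hard} if there are two priors on $\mu$ such that:
\begin{enumerate}
\item[(i)] under the first, $W\le w$ with probability at least $0.9$;
\item[(ii)] under the second, $W\ge h$ with probability at least $0.9$;
\item[(iii)] the two marginal laws of $S$ are within $0.1$ in total variation.
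\end{enumerate}
If $h$ is hard, then $U\ge h$ with probability at least $0.9-0.25$ under the second prior. Under
the first, the event $\{U\ge h,\ W\le w\}$ then has probability at least $0.45$. So some $\mu$
with $W\le w$ satisfies $\Prob(U\ge h)\ge0.45$.

We show that each of the two terms of $\eps_n(w)$ is hard, up to a constant factor. This
suffices. Indeed, with $v=wn^{1/d}$, \eqref{eq:small} gives
$w\lesssim\sqrt v\,\eps_n(w)\le(\log n)^{-3}\eps_n(w)$, so subtracting $W$ only changes the
constant when $n$ is large.

\paragraph{The first term.}
This is the classical birthday argument. Let the first prior be the point mass at $\pi$. Under
the second, let $\mu$ be the empirical measure of $10n^2$ independent uniform points. A sample
of size $n$ repeats an index with probability at most $1/20$, and otherwise it is i.i.d.\
uniform. This gives (iii). Cubes of side $(20n^2)^{-1/d}$ centered at the atoms cover at most
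half of $\X$. Hence $W\ge\frac14(20n^2)^{-1/d}$.

\paragraph{The second term.}
Assume $w>0$. Dilate $\X$ to volume $2n$, and divide it into equal cubic blocks of volume $L$,
where
\[
\ell+L_0\le L\le2^d(\ell+L_0).
\]
This is possible for large $n$, because $\ell\lesssim\log n$. Subdivide the blocks dyadically
into sites of volume $a$, where
\[
2^{-d}c_1vL^{-1+1/d}<a\le c_1vL^{-1+1/d}
\]
and $c_1$ is a small constant. Since $v\le(\log n)^{-6}$ and $L\lesssim\log n$, we have
$a\le L^{-6}$ when $c_1$ is small. Note that $\eta/L\le C_1c_1v$.

For the first prior, draw the vectors $z$ of the $2n/L$ blocks independently from $\Pi_0$. For
the second, draw them from $\Pi_1$. Let $\mu$ spread mass $z_x/(2n)$ uniformly over each site
$x$, and undo the dilation. This is a probability measure on $\X$.

Under the first prior, transporting inside each block gives
\[
\E W\le(2n)^{-1-1/d}\,\frac{2n}L\,\eta\le C_1c_1w.
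\]
For small $c_1$, Markov's inequality gives (i).

Under the second prior, each block independently has half of its sites empty with probability
at least $1/2$. For large $n$, at least $1/8$ of all sites are therefore empty with probability
at least $0.9$. In the original units a site has side $\varrho=(a/(2n))^{1/d}$. The central cube
of side $\varrho/2$ in an empty site is at distance at least $\varrho/4$ from the support of
$\mu$. So (ii) holds with
\[
h=2^{-d-5}\varrho\asymp w^{1/d}(n\ell)^{-(d-1)/d^2}.
\]

For (iii), first take a sample of size $\Poi(2n)$. Given $z$, the counts in a block have law
$\mathsf P_z$, independently across blocks. Given the counts, the positions are uniform within
their sites, whatever $z$ is. By Lemma~\ref{lem:priors} and $nv\le e^\ell\le e^L$, the total
variation between the two marginal laws is at most
\[
\frac{2n}L\,\eta e^{-L}\le2C_1c_1\,nv\,e^{-L}\le2C_1c_1\le\frac1{20}
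\]
for small $c_1$. The event that this sample has at least $n$ points has the same probability,
at least $1/2$, for every $\mu$. Conditioning on it at most doubles the total variation. Keeping
$n$ of the points, in random order, then produces the marginal laws of $S$. This proves (iii)
and completes the proof. \qed

\end{document}
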